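# Almost global exponential synchronization of Kuramoto oscillators by a pacemaker stronger than one sixth of the local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kuramoto oscillators with symmetric non-negative coupling on an arbitrary graph, with a pacemaker acting on every node. When all natural frequencies equal that of the pacemaker, we prove that almost every initial state on the torus synchronizes exponentially, provided the pacemaker strength at each node exceeds $1/6$ of that node's weighted degree. The statement becomes false if $1/6$ is replaced by $0.161$. We also determine the exact strength-to-degree ratio that guarantees synchronization from *every* initial state within a prescribed distance of the pacemaker, and the exact exponential rate in that setting. For non-identical frequencies, the $1/6$ condition gives an error bound for every stable state locked to the pacemaker.

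## I. Introduction

Identical Kuramoto oscillators on a connected graph synchronize when they start in an open half-circle. From other initial states they may settle into a stable unsynchronized pattern, and much work has gone into excluding such patterns. The authors of [2] did so by testing the Hessian of the energy. For unweighted graphs, the minimum-degree ratio that forces synchronization from almost every state was recently found to be $0.6929\ldots$ [3]. For weighted graphs, a Laplacian condition number below $2$ suffices [4], even after an arbitrary diagonal normalization [5]. Certain structured graphs are treated in [6], [7]. All these results need the graph to be dense, well conditioned, or of a special form.

A pacemaker can enforce synchronization without restricting the graph. Forcing of part of a network is studied in [8], and directed acyclic networks in [9]. The closest work is that of Wang and Doyle [1]. Let $g_i$ be the pacemaker strength at node $i$, $d_i$ the weighted degree, and $L$ the Laplacian. Theorem 1 of [1] ensures synchronization when all phases start within $\varepsilon\in[\frac\pi2,\pi)$ of the pacemaker and

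$$\min_i g_i>\frac{\max\{c_0\,\varepsilon\,\lambda_{\max}(L),\ \max_i d_i\}}{\sin\varepsilon},\qquad c_0=-\min_x\frac{\sin x}{x}\approx0.2172. \tag{1}$$

The pacemaker must therefore be stronger than the total local coupling, and the required strength diverges as $\varepsilon\to\pi$.

We show that a much weaker pacemaker is enough. For identical frequencies and symmetric non-negative coupling, $g_i>d_i/6$ at every node gives synchronization from almost all initial phases (Theorem 1). We do not find the best constant exactly, but we prove that $1/6$ is within $4\%$ of it (Theorem 2). If no exceptional initial states are allowed, we replace (1) by a weaker condition with an optimal constant (Theorem 3). We then give the synchronization rate (Theorem 4) and an error bound for stable locked states with non-identical frequencies (Theorem 5).

## II. Problem formulation and model transformation

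The pacemaker has phase $\varphi_0$ with $\dot\varphi_0=w_0$, and the $N$ nodes obey

$$\dot\varphi_i=w_i+\sum_{j\ne i}a_{i,j}\sin(\varphi_j-\varphi_i)+g_i\sin(\varphi_0-\varphi_i).$$

**Assumption 1.** Throughout, $a_{i,j}=a_{j,i}\ge0$. The graph need not be connected.

Put $d_i=\sum_{j\neq i}a_{i,j}$, $G=\operatorname{diag}(g_i)$ and $\Omega_i=w_i-w_0$. The relative phases $\xi_i=\varphi_i-\varphi_0$ satisfy

$$\dot\xi=\Omega-\nabla E(\xi),\qquad E(\xi)=-\sum_i g_i\cos\xi_i-\sum_{i<j}a_{i,j}\cos(\xi_i-\xi_j). \tag{2}$$

The Jacobian of (2) is $-H$, where $H=\nabla^2E(\xi)$ is given by

$$v^THv=\sum_i g_i v_i^2\cos\xi_i+\sum_{i<j}a_{i,j}(v_i-v_j)^2\cos(\xi_i-\xi_j). \tag{3}$$

A solution *synchronizes* if $\xi(t)\to0$ modulo $2\pi$. We write $\|\cdot\|$ for the Euclidean norm, and apply scalar functions, including $|\cdot|$, to vectors entrywise.

## III. The identical natural frequency case

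In this section $\Omega=0$.

### A. Synchronization from almost all initial phases

**Theorem 1.** *Suppose $g_i>d_i/6$ for all $i$. Then $H$ has a negative eigenvalue at every equilibrium other than $\xi=0$ modulo $2\pi$, and the network synchronizes from Lebesgue-almost every initial state.*

The proof combines the equilibrium equations, the Hessian in chosen directions, and the degree condition into a single inequality on pairs of phases. Certificates of this general form are used for dense pacemaker-free graphs in [3]. The work here lies in choosing the functions and proving the inequality. On $[-\pi,\pi]$ define

$$f_0(x)=x-\frac{x^3}{8},\qquad \eta(x)=0.0021\,x^3\max\{x^2-5.76,\,0\},\qquad f=f_0+\eta,$$

$$p(x)=f_0(x)\sin x-x^2\cos x .$$

Decimals in definitions are exact, and values after $\approx$ are rounded. We repeatedly use the fact that, on an interval containing $z_0$,

$$F''\ge M>0\quad\Longrightarrow\quad F\ge F(z_0)-\frac{F'(z_0)^2}{2M}. \tag{4}$$

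**Lemma 1.** *For $0\le x\le\pi$,*

1. $p(x)\ge q_0(x):=\frac5{24}x^4-\frac1{80}x^6$;
2. $p(x)\ge q_1(x):=0.1987x^4-0.01x^6\ge x^4/10$;
3. $f(x)\le\bar f(x):=f_0(x)+0.35(x-2.25)^2$.

*Proof.* The Taylor series of $p$ is

$$p(x)=\sum_{k=3,5,\dots}(-1)^{(k-1)/2}\,\frac{(k-1)(k-8)}{8\,k!}\,x^{k+1}=q_0(x)+\frac{x^8}{6720}+\frac{x^{10}}{9!}-\cdots .$$

From $k=9$ on, the terms alternate, and the ratio of successive absolute values is $\frac{(k-6)x^2}{(k-1)(k-8)(k+2)}\le\frac{3\pi^2}{88}$. Hence $p\ge q_0+x^8/6720+1.8\cdot10^{-6}x^{10}$, which gives 1).

With $X=x^2$, it follows that

$$\frac{p-q_1}{x^4}\ge F(X):=\frac5{24}-0.1987-0.0025X+\frac{X^2}{6720}+1.8\cdot10^{-6}X^3 .$$

Here $F(7.4)>10^{-5}$, $|F'(7.4)|<2\cdot10^{-6}$ and $F''\ge1/3360$, so $F>0$ by (4). Since $0.1987-0.01\pi^2>0.1$, we obtain 2).

Part 3) is clear for $x\le2.4$. For $x=2.4+t$ with $0\le t\le0.75$,

$$\frac{\eta(x)}{0.35}=0.006\,t(4.8+t)(2.4+t)^3\le0.4t+0.581t^2+0.312t^3+0.072t^4+0.006t^5 .$$

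The right side is at most $0.4t+0.86t^2\le(t+0.15)^2$. ∎

**Lemma 2.** *For all $u,v\in[-\pi,\pi]$,*

$$\Phi(u,v):=6\big(f(u)-f(v)\big)\sin(u-v)-\tfrac12\big[11(|u|-|v|)^2+(u-v)^2\big]\cos(u-v)+p(u)+p(v)\ \ge\ 0 .$$

*Proof.* The function $\Phi$ is unchanged when $u,v$ are swapped or both negated. It therefore suffices to take $u=x$ and $v=\pm y$ with $0\le y\le x\le\pi$. Whenever we divide by a sine, its zeros are covered by continuity.

**1) Equal signs.** Let $v=y$ and $h=x-y$. Since $f_0(x)-f_0(y)=f_0(h)-\frac38xyh$,

$$\Phi=6p(h)+p(x)+p(y)-\tfrac94xyh\sin h+6\big(\eta(x)-\eta(y)\big)\sin h .$$

If $y\ge2.4$, then $h<0.75$ and $xy\ge2.4(2.4+h)$. Lemma 1 and the monotonicity of $\eta$ give

$$\Phi\ge xy\left(\tfrac15xy-\tfrac94h^2\right)\ge xy\,(1.152+0.48h-2.25h^2)>0 .$$

If $y\le2.4$, then $\eta(y)=0$, and

$$\Phi\ge\Psi(x,h):=6q_0(h)+q_0(x-h)+q_1(x)-\big[\tfrac94xh(x-h)-6\eta(x)\big]\sin h .$$

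We prove $\Psi\ge0$ for all $0\le h\le x\le\pi$.

Let $\sigma(z)=\sin\sqrt z/\sqrt z$ on $[0,\pi^2]$. It is convex, because the series of $\sigma''$ alternates, starts with a positive term, and has successive ratios at most $z/14$. The function $z\sigma(z)$ is concave, because its derivative $\frac12(\sigma(z)+\cos\sqrt z)$ decreases.

Fix $r\in[0,1]$ and put $X=x^2$. Then $\Psi(x,rx)/x^4$ is an affine function of $X$ plus

$$-\tfrac94r^2(1-r)\,\sigma(r^2X)+0.0126\,r\max\{X-5.76,0\}\,\sigma(r^2X).$$

It is thus concave in $X$ on $[0,5.76]$ and on $[5.76,\pi^2]$. Only the cases $x\to0$, $x=2.4$ and $x=\pi$ need checking.

For $x\to0$, put $s=1-r$ and use $1+s^4=r^4+4r^2s+2s^2$. The limit is

$$\tfrac54r^4+\tfrac5{24}s^4+0.1987-\tfrac94r^2s\ \ge\ 1.4487r^4-1.4552r^2s+0.3974s^2 .$$

This is a positive definite quadratic form in $(r^2,s)$.

For the other two cases, note that $q_0$ is convex on $[0,\sqrt{20/3}]$ and concave afterwards. Its tangent at any point of $[0,1.8]$ has value less than $6.39$ at $\pi$, while $q_0(\pi)>8.27$. Such a tangent therefore lies below $q_0$ on $[0,\pi]$.

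Bound $q_0(h)$ by its tangent at $h_0$, and $q_0(y)$ by its tangent at $y_0$, with $h_0,y_0$ as in the table below. Rounding the coefficients down gives $6q_0(h)+q_0(x-h)+q_1(x)\ge A+Bh$, so

$$\frac{\Psi}{\sin h}\ge F(h):=\frac{A+Bh}{\sin h}-\tfrac94xh(x-h)+6\eta(x).$$

| $x$ | $h_0$ | $y_0$ | $A$ | $B$ | $F(h_0)$ | $F'(h_0)$ |
|---|---|---|---|---|---|---|
| $2.4$ | $1.1$ | $1.3$ | $2.097$ | $4.377$ | $\approx0.033$ | $\approx-0.116$ |
| $\pi$ | $1.35$ | $1.8$ | $5.935$ | $6.841$ | $\approx0.057$ | $\approx0.400$ |

Both $1/\sin h$ and $h/\sin h$ are convex on $(0,\pi)$, so $F''\ge\frac92x>10$. By (4), $F>0.03$ in both rows.

**2) Opposite signs: reduction to two lines.** Let $v=-y$, $x=m+\delta$ and $y=m-\delta$. Then

$$\Phi=6\big(f(x)+f(y)\big)\sin2m-(2m^2+22\delta^2)\cos2m+p(x)+p(y). \tag{5}$$

Suppose first that $2m\le\pi$, and note that $f(x)+f(y)\ge f_0(2m)$. If $2m\le\frac\pi2$, then $\delta\le m$ gives $\Phi\ge6p(2m)\ge0$. Otherwise

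$$\Phi\ge6f_0(2m)\sin2m-2m^2\cos2m .$$

Both terms are non-negative for $\frac\pi2\le2m\le\sqrt8$. For $\sqrt8\le 2m\le\pi$, the first exceeds $-2$, since $f_0>-1$ and $\sin2m<\frac13$, and the second exceeds $2$.

Now let $m\ge\frac\pi2$, so that $\sin2m\le0$. Replacing $f$ by $\bar f$ in (5) gives a lower bound $J(m,\delta)$ for $\Phi$. Direct calculation gives

$$\bar f(x)+\bar f(y)=2\bar f(m)-(0.75m-0.7)\delta^2,$$

$$p''(z)=\left(\tfrac94z+\tfrac18z^3\right)\sin z+\tfrac14z^2\cos z,$$

$$p^{(4)}(z)=-\left(\tfrac52z+\tfrac18z^3\right)\sin z+\left(5+\tfrac12z^2\right)\cos z .$$

If $\frac\pi2\le m\le\frac{3\pi}4$, then $\cos2m\le0$. Since $p''\ge-\pi^2/4$ on $[0,\pi]$ and $4.5m-4.2>2.8$,

$$J(m,\delta)-J(m,0)\ge\delta^2\left[(4.5m-4.2)|\sin2m|+22|\cos2m|-\tfrac{\pi^2}4\right]\ge0 .$$

If $m\ge\frac{3\pi}4$, then $x,y\in[\frac\pi2,\pi]$, where $p^{(4)}\le0$. So $J$ is even in $\delta$ with $\partial_\delta^4J\le0$. Hence $\partial_\delta J$ is concave on $[0,\pi-m]$ and vanishes at $0$, so once negative it stays negative. The minimum of $J$ is therefore attained at $\delta=0$ or at $\delta=\pi-m$.

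It remains to prove $J\ge0$ on the lines $x=\pi$ and $\delta=0$.

**3) The line $x=\pi$.** Let $y=\pi-h$ with $0<h\le\frac\pi2$. Then $J/\sin h$ equals

$$F(h)=\pi^2\tan\tfrac h2-5h^2\cot h-6\bar f(\pi)-5f_0(\pi-h)-2.1(\pi-h-2.25)^2 .$$

In the series $-h^2\cot h=-h+h^3/3+\cdots$, all later coefficients are non-negative. Hence $F''\ge10h+\frac{15}4(\pi-h)-4.2>7$. Since $F(0.85)\approx0.089$ and $F'(0.85)\approx0.207$, (4) gives $F>0$.

**4) The line $\delta=0$.** Let $b=\pi-m\in(0,\frac\pi2)$ and $\tau(b)=\tan b+\tan\frac b2$. Then $J(m,0)/\sin2b$ equals

$$F=m^2\tau(b)+(\sec b-12)f_0(m)-4.2(m-2.25)^2 .$$

If $m\ge\sqrt8$, use $\tau\ge\frac32b$, $\sec b\le2$ and $f_0(m)\le-2(m-\sqrt8)$. These give

$$F\ge12(\pi-m)+20(m-\sqrt8)-4.2(\pi-2.25)^2\ge12(\pi-\sqrt8)-3.34>0 .$$

If $m\le\sqrt8$, then $f_0(m)\ge0$. Put $b=\frac\pi4+t$, so that $m=\frac{3\pi}4-t$ and $-\frac12<t<\frac\pi4$. As $\sec$ is convex and $\tau^{(4)}\ge0$, Taylor's theorem gives

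$$\sec b\ge\sqrt2(1+t),\qquad \tau(b)\ge\sqrt2+(4-\sqrt2)t+\tfrac3{\sqrt2}t^2+\tau_3t^3,$$

where $\tau_3=\tau'''(\frac\pi4)/6\approx2.74061$. Substitution yields $F\ge k_0-k_1t+t^2K(t)$, where $k_0\approx0.1705$, $k_1\approx1.8496$, and $K$ is the cubic

$$K(t)\approx7.689+5.231t-10.617t^2+2.741t^3 .$$

This cubic is concave on $[-\frac12,\frac\pi4]$, with $K(-\frac12)>2$, $K(0)>7.6$ and $K(\frac\pi4)>6.5$. Thus $F>0$ for $t\le0$. For $t\ge0$ we have $F\ge0.17-1.85t+6.5t^2>0$. ∎

*Proof of Theorem 1.* Take $\xi\in[-\pi,\pi]^N$. From (2) and (3),

$$\begin{aligned}
&f(\xi)^T\nabla E-\tfrac{11}{12}|\xi|^TH|\xi|-\tfrac1{12}\xi^TH\xi\\
&\quad=\sum_ig_i\big[p(\xi_i)+\eta(\xi_i)\sin\xi_i\big]+\frac16\sum_{i<j}a_{i,j}\big[\Phi(\xi_i,\xi_j)-p(\xi_i)-p(\xi_j)\big].
\end{aligned}$$

We have $\eta(\xi_i)\sin\xi_i\ge0$, so by Lemma 2 the right side is at least $\sum_i(g_i-d_i/6)p(\xi_i)$. Lemma 1 then gives

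$$\tfrac{11}{12}|\xi|^TH|\xi|+\tfrac1{12}\xi^TH\xi\ \le\ f(\xi)^T\nabla E(\xi)-\frac1{10}\sum_i\Big(g_i-\frac{d_i}6\Big)\xi_i^4 . \tag{6}$$

At a nonzero equilibrium the right side of (6) is negative, so $H$ has a negative eigenvalue.

We finish with two standard results. First, every trajectory of a real-analytic gradient flow on a compact manifold converges to a single equilibrium [10]. Second, for a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set, even if the fixed points are not isolated [11, Theorem 2]. Applying the latter to the time-one map of (2) shows that almost every trajectory converges to $0$. ∎

**Remark 1.** Exceptional initial states always exist, since every point of $\{0,\pi\}^N$ is an equilibrium.

The next theorem shows that the constant is nearly optimal. Its equilibrium is a discrete $2\pi$-kink, of the kind familiar from the Frenkel–Kontorova model [12].

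**Theorem 2.** *There is a path of eight nodes with $g_i>0.161\,d_i$ for all $i$ that has an exponentially stable unsynchronized equilibrium. There is also a network with such an equilibrium in which $d_i=1$ and $g_i>0.161$ for all $i$.*

*Proof.* Take the path $4',3',2',1',1,2,3,4$ with mirror-symmetric strengths, and set

$$a_{1',1}=1000,\qquad a_{1,2}=904,\qquad a_{2,3}=818,\qquad a_{3,4}=1083,$$

$$(\xi_1,\xi_2,\xi_3,\xi_4)=(135^\circ,75^\circ,36^\circ,18^\circ),\qquad \xi_{i'}=-\xi_i .$$

Let $T_0=1000$, $T_4=0$, and $T_i=a_{i,i+1}\sin(\xi_i-\xi_{i+1})$ for $i=1,2,3$. Defining $g_i=(T_{i-1}-T_i)/\sin\xi_i$ makes $\xi$ an exact equilibrium.

Since $\cos270^\circ=0$, $H$ splits into two equal tridiagonal blocks. Put $e_i=a_{i,i+1}\cos(\xi_i-\xi_{i+1})>0$ and

$$s_4=g_4\cos\xi_4,\qquad s_i=g_i\cos\xi_i+\big(e_i^{-1}+s_{i+1}^{-1}\big)^{-1}.$$

Eliminating nodes $4,3,2,1$ in turn gives the pivots $e_3+s_4$, $e_2+s_3$, $e_1+s_2$ and $s_1$. The values, rounded to two decimals, are:

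| $i$ | $0.161\,d_i$ | $g_i$ | $s_i$ |
|---|---|---|---|
| 4 | 174.36 | 1083.00 | 1029.99 |
| 3 | 306.06 | 306.44 | 762.91 |
| 2 | 277.24 | 277.56 | 418.60 |
| 1 | 306.54 | 307.04 | 0.22 |

All pivots are positive, so $H$ is positive definite.

For the second claim, replace node $i$ by $d_i$ copies, noting that $d_i$ is an integer. Give each copy phase $\xi_i$ and pacemaker strength $g_i/d_i$, and couple it to each copy of $j$ with strength $a_{i,j}/(d_id_j)$. Every degree is now $1$, and the state is still an equilibrium. Write a vector on the copies of $i$ as its mean $\bar v_i$ plus a zero-sum part $z_i$. The new Hessian form is $\bar v^TH\bar v+\sum_iH_{ii}\|z_i\|^2/d_i$, which is positive definite. ∎

### B. Synchronization from all initial phases in a box

Define the continuous non-decreasing function

$$\kappa(\varepsilon)=\begin{cases}0,&0\le\varepsilon\le\pi/2,\\ -2\cos\varepsilon,&\pi/2\le\varepsilon\le3\pi/4,\\ 1/\sin\varepsilon,&3\pi/4\le\varepsilon<\pi.\end{cases}$$

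**Theorem 3.** *Let $\frac\pi2\le\varepsilon<\pi$.*

1. *If $\gamma:=\min_i\big(g_i-\kappa(\varepsilon)d_i\big)>0$, then every solution starting in $[-\varepsilon,\varepsilon]^N$ synchronizes, and $\rho=\max_i|\xi_i|$ satisfies*
$$\tan\frac{\rho(t)}2\le e^{-\gamma t}\tan\frac{\rho(0)}2 . \tag{7}$$
2. *For every $0<c<\kappa(\varepsilon)$, there is a connected network with $g_i>c\,d_i$ for all $i$ in which some solution starting in $[-\varepsilon,\varepsilon]^N$ does not synchronize.*

*Proof.* 1) We refine the invariance argument of [1]. If $\xi_i=\rho\le\varepsilon$, then $\xi_j-\xi_i\in[-2\rho,0]$. The maximum of the sine on this interval is $\kappa(\rho)\sin\rho$, so $\dot\xi_i\le-\gamma\sin\rho$. The case $\xi_i=-\rho$ is symmetric. Hence the box is positively invariant, and the upper right derivative of $\rho$ is at most $-\gamma\sin\rho$. Integration gives (7).

2) For $\varepsilon\le\frac{3\pi}4$, take two nodes with $a_{1,2}=1$ and $g_1=g_2=-2\cos\varepsilon$. Then $(\varepsilon,-\varepsilon)$ is an equilibrium.

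For $\varepsilon>\frac{3\pi}4$, choose $c'$ with $\max\{c,\sqrt2\}<c'<1/\sin\varepsilon$. Take a star with $n$ leaves, edge weights $1/n$, and $g_i=c'd_i$. Work in $\mathbb R^{n+1}$. Start the hub at $x(0)=\varepsilon$ and all leaves at $y_0=\varepsilon-\frac{3\pi}2\in(-\frac{3\pi}4,-\frac\pi2)$. The leaves keep a common phase $y$, and

$$\dot x=\sin(y-x)-c'\sin x,\qquad \dot y=\tfrac1n\big(\sin(x-y)-c'\sin y\big).$$

In the limit $n\to\infty$, $y$ is constant and $\dot x=R\sin(\beta-x)$, where $Re^{\mathrm i\beta}=c'+e^{\mathrm iy_0}$ and $-\frac\pi2<\beta<0$. Since $\dot x(0)=1-c'\sin\varepsilon>0$, the limiting solution tends to $\beta+2\pi$.

By continuous dependence, for large $n$ there is a time at which $|x-2\pi|$ and $|y|$ are both below $\frac{3\pi}4$. As $c'>\kappa(\frac{3\pi}4)$, part 1) shows that the solution converges to $(2\pi,0,\dots,0)$.

The points of $2\pi\mathbb Z^{n+1}$ are asymptotically stable, so their basins are open and disjoint. The box is connected and meets two of these basins, so it is not covered by their union. Some point of the box therefore does not synchronize. ∎

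**Remark 2.** Since $\kappa(\varepsilon)\le1/\sin\varepsilon$, condition (1) implies $\gamma>0$. Its spectral term is thus unnecessary, and its degree term can be lowered for $\varepsilon<\frac{3\pi}4$. The divergence as $\varepsilon\to\pi$ cannot be removed, but Theorem 1 shows that it is caused by a null set of initial states.

### C. The exponential synchronization rate

Let $\alpha$ and $\Lambda$ be the smallest and largest eigenvalues of $G+L$. The number $\alpha$ is the usual decay rate of the linearization at $0$. It also holds on the whole box, with an explicit constant.

**Theorem 4.** *Under the condition of Theorem 3, part 1), every solution starting in $[-\varepsilon,\varepsilon]^N$ satisfies*

$$\|\xi(t)\|\le Ce^{-\alpha t}\|\xi(0)\|,\qquad C=\exp\Big(\frac{4\Lambda}{3\gamma}\tan^2\frac\varepsilon2\Big). \tag{8}$$

*No bound of this form holds on the box with a larger exponent. Under the condition of Theorem 1, almost every solution is $O(e^{-\alpha t})$ modulo $2\pi$, with a constant that depends on the solution.*

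*Proof.* Using $z\sin z\ge z^2-z^4/6$ and $|\xi_i-\xi_j|\le2\rho$, we get

$$\tfrac12\tfrac{d}{dt}\|\xi\|^2=-\xi^T\nabla E\le-\left(1-\tfrac23\rho^2\right)\xi^T(G+L)\xi\le\left(-\alpha+\tfrac23\Lambda\rho^2\right)\|\xi\|^2 .$$

By (7), $\rho\le2e^{-\gamma t}\tan\frac\varepsilon2$. Hence $\int_0^\infty\rho^2dt\le\frac2\gamma\tan^2\frac\varepsilon2$, and (8) follows.

If such a bound holds with constants $C'$ and $\alpha'$, differentiating the flow at $0$ gives $e^{-\alpha t}=\|e^{-(G+L)t}\|\le C'e^{-\alpha't}$ for all $t\ge0$. So $\alpha'\le\alpha$.

Finally, a synchronizing solution eventually enters $[-\frac\pi2,\frac\pi2]^N$ modulo $2\pi$, where (8) applies with $\gamma=\min_ig_i>0$. ∎

**Remark 3.** For $\varepsilon\ge\frac\pi2$, the rate guaranteed in [1] is $\frac{\sin\varepsilon}{\varepsilon}\min_ig_i-c_0\lambda_{\max}(L)$. The exact rate $\alpha$ is at least $\min_ig_i$, does not depend on $\varepsilon$, and is non-decreasing in every $g_i$ and $a_{i,j}$. Any slowing caused by local coupling appears only in the constant $C$.

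## IV. The non-identical natural frequency case

States locked to the pacemaker are the equilibria of (2). Inequality (6) holds at every point, so it controls the stable ones without any prior restriction on their phases. Here $\|\cdot\|_q$ denotes the $\ell^q$ norm.

**Theorem 5.** *Suppose $\gamma_0:=\min_i(g_i-d_i/6)>0$. Every Lyapunov stable equilibrium $\xi\in[-\pi,\pi]^N$ of (2) satisfies*

$$\max_i|\xi_i|\le\big(10\|\Omega\|_{4/3}/\gamma_0\big)^{1/3}.$$

*If the right side is at most $\frac\pi4$, there is at most one such equilibrium, and it is exponentially stable.*

*Proof.* At such a point $\nabla E=\Omega$ and $H$ is positive semidefinite. On $[0,\pi]$ we have $0\le\eta(x)\le x^3/8\le 2x$, so $|f(x)|\le|x|$. Then (6) and Hölder's inequality give

$$\tfrac{\gamma_0}{10}\|\xi\|_4^4\le f(\xi)^T\Omega\le\|\xi\|_4\|\Omega\|_{4/3},$$

which proves the bound. On $[-\frac\pi4,\frac\pi4]^N$, (3) gives $H\succeq G/\sqrt2\succ0$. So $\nabla E$ is injective on this box, and any equilibrium in it is exponentially stable. ∎

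**Remark 4.** Theorem 5 concerns equilibria only. We do not claim that almost every solution locks when $\Omega\ne0$.

## V. A numerical example

Consider a ring with $N\geq4$ even, unit coupling, and a common pacemaker strength $g$. Then $d_i=2$ and $\lambda_{\max}(L)=4$. Each condition requires $g$ to exceed the following rounded value.

| $\varepsilon$ | $0.6\pi$ | $0.9\pi$ | $0.99\pi$ |
|---|---|---|---|
| Condition (1), all states in the box | 2.10 | 7.95 | 86.0 |
| Theorem 3, all states in the box | 1.24 | 6.47 | 63.7 |
| Theorem 1, almost all states on the torus | $1/3$ | $1/3$ | $1/3$ |

One can also treat the pacemaker as an extra node and apply [5, Theorem 2.1]. That theorem requires $\lambda_{\max}/\lambda_2<2$ for some positive diagonal normalization of the enlarged Laplacian.

To see what this demands, take the two Fourier modes of the ring with eigenvalue $\ell=2-2\cos(2\pi/N)$, extended by zero at the pacemaker. Their span contains a vector whose normalized Rayleigh quotient is at least $\lambda_2$. Alternating its signs along the ring multiplies the quotient by $(g+4-\ell)/(g+\ell)$. The criterion therefore needs $g>4-3\ell$ under every normalization. As $N\to\infty$, this is twelve times the strength required by Theorem 1. On well-connected graphs the spectral criterion can be the less restrictive of the two.

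## VI. Conclusions

For identical Kuramoto oscillators with symmetric non-negative coupling, let $c^*$ be the infimum of the constants $c>0$ such that $g_i>c\,d_i$ at every node forces almost global synchronization to the pacemaker on every network. We have proved

$$0.161<c^*\le\tfrac16 .$$

The exact value of $c^*$ remains open. For synchronization from every state in $[-\varepsilon,\varepsilon]^N$ with $\frac\pi2\le\varepsilon<\pi$, the corresponding constant is exactly $\kappa(\varepsilon)$. In both settings the convergence is exponential with rate $\lambda_{\min}(G+L)$.

## References

[1] Y. Wang and F. J. Doyle III, "Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker," *IEEE Trans. Automat. Control*, vol. 58, pp. 989–994, 2013; arXiv:1209.0811.

[2] S. Ling, R. Xu and A. S. Bandeira, "On the landscape of synchronization networks: a perspective from nonconvex optimization," arXiv:1809.11083.

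[3] K. P. O'Keeffe, "The critical connectivity of Kuramoto networks is 0.6929077…," arXiv:2612.25900.

[4] F. Rakoto Endor and I. Waldspurger, "Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs," preprint, 2024.

[5] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801.

[6] H. Wu and U. Brandes, "Benign nonconvexity of synchronization landscape induced by graph skeletons," arXiv:2512.21935.

[7] H. Wu, "Simple cuts, simple landscapes: global synchronization and rank-width-one matrices," arXiv:2610.38670.

[8] C. A. Moreira and M. A. M. de Aguiar, "Global synchronization of partially forced Kuramoto oscillators on networks," arXiv:1802.07691.

[9] R. Delabays, P. Jacquod and F. Dörfler, "The Kuramoto model on oriented and signed graphs," *SIAM J. Appl. Dyn. Syst.*, vol. 18, pp. 458–480, 2019.

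[10] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Univ. Bologna, pp. 115–117, 1984.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, pp. 311–337, 2019.

[12] O. M. Braun and Y. S. Kivshar, *The Frenkel–Kontorova Model: Concepts, Methods, and Applications*, Springer, 2004.
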